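\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\mathrm d}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title[Control regions for semiglobal stabilization]{The control regions that allow semiglobal stabilization of nonautonomous semilinear heat equations}
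\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is determined which control regions, given a priori, allow the stabilization of large solutions of superlinear heat equations. The equations are scalar and evolve in a smooth bounded domain of any dimension, with Dirichlet boundary conditions and bounded initial data. Let $p>1$ and $q=\frac p{p-1}$. Finitely many indicator actuators inside a measurable set~$\omega$ can semiglobally stabilize every equation whose nonlinearity has degree~$p$ and vanishes at zero if, and only if, no nonzero function in~$W^{2,q}$ vanishes almost everywhere on~$\omega$. The feedback is linear, and convection terms of lower scaling order are allowed. For reaction terms that absorb at the rate~$|y|^p$ for at least one sign of~$y$, the same condition is equivalent to approximate controllability. If moreover $\omega$ has an interior point and the reaction vanishes at zero, it is equivalent to small-time global null controllability. There is also a quantitative version, for every measurable region, fixed or moving. For the source term~$|y|^p$, the largest ball of initial data on which blow up can be prevented has radius comparable to~$\rho^{-2/(p-1)}$, where $\rho$ is a capacitary inradius of the uncontrolled set.
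\end{abstract}

\maketitle

\section{Introduction}

Heat equations with superlinear terms arise in combustion, chemical kinetics, and population growth. Their solutions may be unstable or may blow up, and one would like to correct this by a control. The place where the control can act is often imposed by the application. We consider
\begin{equation}\label{sys}
\dot y-\Delta y+\NN(t,x,y,\nabla y)=u,\qquad y|_{\p\Omega}=0,\qquad y(t_0)=y_0\in L^\infty(\Omega),
\end{equation}
where $t_0\ge0$ and $\Omega\subset\R^d$, $d\ge1$, is a bounded connected open set with smooth boundary. A \emph{control region} is a measurable set $\OO\subseteq(0,+\infty)\times\Omega$. A \emph{control} is a function~$u$ that vanishes outside~$\OO$ and is bounded on bounded time intervals. The region is \emph{fixed} if $\OO=(0,+\infty)\times\omega$, and we then identify it with~$\omega$.

Rodrigues~\cite{Rod} proved that, in rectangular domains with $d\le3$, a class of polynomial nonlinearities of arbitrary sign can be stabilized \emph{semiglobally}: for every~$R$, finitely many indicator actuators stabilize all initial states in the $H^1$-ball of radius~$R$. The total volume of the actuators can be prescribed. Their position cannot, because they are redistributed over~$\Omega$ as $R$ grows. As is pointed out in~\cite[Sect.~1.2]{Rod}, this differs from the local theory, where the region is given in advance.

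This raises two questions. Which regions can be given in advance? And, for a given region, how large are the initial states that can be stabilized? We answer the first question exactly and the second up to multiplicative constants.

\subsection{The main results}
Throughout the paper,
\[
1<p<+\infty,\qquad q\coloneqq\tfrac p{p-1},\qquad\theta\coloneqq\tfrac2{p-1}.
\]
We say that $\NN$ is \emph{of degree~$p$} if it is locally Lipschitz in the sense of Assumption~\ref{A:lip} and
\[
|\NN(t,x,\eta,\xi)|\le C\bigl(1+|\eta|^p+(1+|\eta|^s)|\xi|\bigr)\quad\mbox{for some}\quad 0\le s<\tfrac{p-1}2 .
\]
We say that it is \emph{unforced} if $\NN(t,x,0,0)=0$. There is no sign condition and no restriction relating $p$ to~$d$.

\begin{definition}
A measurable set $\omega\subseteq\Omega$ is \emph{$p$-dense} if the only function in $W^{2,q}(\Omega)$ that vanishes almost everywhere on~$\omega$ is zero.
\end{definition}

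\begin{theorem}\label{T:char}
For a measurable set $\omega\subseteq\Omega$ the following are equivalent.
\begin{enumerate}
\item[(i)] The set $\omega$ is $p$-dense.
\item[(ii)] For every unforced $\NN$ of degree~$p$, system~\eqref{sys} is semiglobally stabilizable from~$\omega$, at any exponential rate, by a linear static feedback with finitely many indicator actuators (Definition~\ref{D:stab}).
\item[(iii)] For $\NN=-|y|^p$, $t_0=0$, and every $y_0\in L^\infty(\Omega)$, there is a control in~$\omega$ for which the solution exists on~$[0,1]$.
\end{enumerate}
\end{theorem}

If $p(d-2)<d$, condition~(i) says that $\omega$ meets every ball of~$\Omega$ in a set of positive measure. For larger exponents it depends on the degree. For $d\ge3$ and every $p_0>\frac d{d-2}$ there is a dense open set, of arbitrarily small volume, that satisfies~(i) exactly for $p<p_0$. See Section~\ref{S:examples}.

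The next result concerns all regions, including finite unions of boxes and moving actuators. Let $R_p(\OO)$ be the supremum of the numbers~$R$ such that, for all $t_0\ge0$ and $\norm{y_0}{L^\infty}\le R$, some control in~$\OO$ makes the solution of~\eqref{sys} with $\NN=-|y|^p$ global in time. Let $\rho_p(\OO)$ be the supremum of the radii of the parabolic cylinders in which $\OO$ has negligible capacity (Definition~\ref{D:rho}).

\begin{theorem}\label{T:radius}
There is $C\ge1$ such that, for every control region~$\OO$,
\begin{equation}\label{two-sided}
C^{-1}\rho_p(\OO)^{-\frac2{p-1}}\le R_p(\OO)\le C\rho_p(\OO)^{-\frac2{p-1}},
\end{equation}
with $R_p(\OO)=+\infty$ if $\rho_p(\OO)=0$. The constant depends only on $\Omega$, on~$p$, and on the threshold~$\gamma$ in Definition~\ref{D:rho}.
\end{theorem}

The upper bound holds against all controls. When $\rho_p(\OO)$ is below a constant $r_0(\Omega)$, the lower bound is attained by a linear finite-dimensional feedback, which gives exponential decay at its sampling times. The corresponding statement for general~$\NN$ is Theorem~\ref{T:stab}.

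The same condition decides controllability. We call a reaction term $\NN=\NN(t,x,\eta)$ of degree~$p$ \emph{absorbing} if there are $\varsigma\in\{-1,1\}$ and $c_\NN,C_\NN>0$ such that
\begin{equation}\label{absorb}
\varsigma\,\NN(t,x,\varsigma\eta)\ge c_\NN\eta^p-C_\NN\quad\mbox{for all}\quad\eta\ge0 .
\end{equation}
This includes $|y|^{p-1}y$ and $\pm|y|^p$. It also includes every real polynomial of exact degree $p\ge2$, except those of odd degree with negative leading coefficient.

\begin{theorem}\label{T:contr}
Let $\omega\subseteq\Omega$ be measurable, let $\NN$ be of degree~$p$, and let $t_0=0$.
\begin{enumerate}
\item[(a)] If $\omega$ is $p$-dense then, for all $T>0$ and $y_0\in L^\infty(\Omega)$, the states reachable at time~$T$ are dense in~$L^2(\Omega)$. If moreover $\omega$ has an interior point and $\NN$ is unforced, then $0$ is reachable at time~$T$.
\item[(b)] If $\omega$ is not $p$-dense and $\NN$ is absorbing then, for all $T>0$ and $y_0\in L^\infty(\Omega)$, the states reachable at time~$T$ are not dense in~$L^2(\Omega)$. Further, there are $y_0\in L^\infty(\Omega)$ and $T_0>0$ such that $0$ is not reachable at any time $T<T_0$.
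\end{enumerate}
\end{theorem}

\subsection{Motivation and comparison to previous works}
Stabilization to a free trajectory~$\hat y$, with $\hat y$ and $\nabla\hat y$ bounded, leads to an unforced nonautonomous system of the same degree for $y-\hat y$. Our positive results therefore apply also to such trajectories.

The oblique projection feedback in~\cite{Rod} extends the linear one of Kunisch and Rodrigues~\cite{KunRod}, and its semiglobal property is obtained under a uniform bound for a sequence of projections. Kunisch, Rodrigues, and Walter~\cite{KunRodWal} obtained semiglobal stabilization by linear feedbacks, for a smaller class of nonlinearities, when a Poincar\'e-like constant in~$H^1$ diverges. These conditions are sufficient, but they are not necessary. There are regions that are $p$-dense for every~$p$ and in which no sequence of actuators satisfies either of them (Remark~\ref{R:earlier}). On the other hand, those works cover Neumann conditions and abstract systems, with initial data in Hilbert spaces, which we do not treat.

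For an arbitrary open region, small-time global null controllability is known for slightly superlinear terms. See Fern\'andez-Cara and Zuazua~\cite{FerZua} and, for $Ky\log^\beta(2+|y|)$ with $\beta\le2$, the recent works of Le Balc'h~\cite{LeB} and of Chorfi, Et-tahri, and Maniar~\cite{ChoEtMan}. For faster growth there are three classical obstructions: blow up may be unavoidable~\cite{FerZua}, absorption imposes a positive control time~\cite{AniTat}, and absorption destroys approximate controllability (Bamberger's example, see~\cite{Henry,FabPueZua}). They are proved when the region misses a ball. For power growth, Theorems~\ref{T:char} and~\ref{T:contr} identify exactly the regions for which these obstructions occur, and show that the regions are the same for all three. We are not aware of an earlier characterization of this kind for a superlinear heat equation. For the linear equation in~$\R^d$, the corresponding role is played by thick sets~\cite{EgiVes,WanWanZhaZha}.

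We claim no necessity for the single equation with $\NN=-|y|^{p-1}y$. Indeed, L\"u and Wang~\cite{LuWan} have shown that, for $d=1$ and $p=3$, it is globally controllable to trajectories from one endpoint.

Several of our tools come from other problems. The link between the exponent~$p$ and the capacity of~$W^{2,q}$, and the use of capacitary test functions, are due to Baras and Pierre~\cite{BarPie1,BarPie2}. The blow up argument goes back to Kaplan~\cite{Kap}. Pointwise inequalities for iterated potentials, as in Proposition~\ref{P:weights}, were developed in~\cite{AdaPie,MazVer,KalVer}; see~\cite{DiePhu} for a recent use of parabolic capacities in the uncontrolled Cauchy problem. Uniqueness sets for Sobolev spaces are studied in~\cite[Ch.~11]{AdaHed}. Formula~\eqref{two-sided} is modeled on the estimate by Maz'ya and Shubin~\cite{MazShu} for the first Dirichlet eigenvalue. Feedbacks based on local averages appear in the work of Azouani and Titi~\cite{AzoTit}.

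\subsection{Features of the feedback}
For a fixed region we split $\Omega$ into cells~$\Omega_i$ of size~$r$, choose sets $\omega_i\subseteq\omega\cap\Omega_i$, and take
\begin{equation}\label{feed-static}
u(t,x)=-\frac\kappa{r^2}\sum_{i=1}^M\Bigl(\int_{\Omega_i}y(t,x')\,\ed x'\Bigr)\frac{1_{\omega_i}(x)}{|\omega_i|}.
\end{equation}
Each actuator uses one local measurement, and only growth bounds for~$\NN$ have to be known.

When $\omega$ is thin, the controlled solution has peaks near the actuators. Their height is not bounded in terms of $y_0$ alone, and the nonlinearity acts on them. We choose the sets~$\omega_i$ so that their potential~$W$ dominates the potential of~$W^p$, and we estimate $y/W$ instead of~$y$. We also take $\kappa$ small. Diffusion then has time to spread the action of each actuator, and \eqref{feed-static} behaves like the distributed damping $-\kappa r^{-2}y$.

\subsection{Contents and general notation}
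Section~\ref{S:prelim} introduces capacities and potentials. Section~\ref{S:assump} contains the assumptions and the choice of the actuators. Stability is proven in Section~\ref{S:stab}, the obstructions in Section~\ref{S:obst}, and the main results in Section~\ref{S:proofs}. Examples are given in Section~\ref{S:examples}. Two auxiliary results are proven in the Appendix.

We write $|E|$ for Lebesgue measure, $B_r(x)$ for open balls, and $B_r\coloneqq B_r(0)$. For $z=(t,x)\in\R^{1+d}$ we set
\[
\|z\|\coloneqq\max\{|t|^{\frac12},|x|\},\qquad Q_r(z)\coloneqq\{z'\mid\|z-z'\|<r\},\qquad Q_r\coloneqq Q_r(0),\qquad n\coloneqq d+2.
\]
Thus $|Q_r|=r^n|Q_1|$. We call $Q_r(z)$ a cylinder of radius~$r$. A nonnegative function~$g$ is identified with the measure $g\,\ed z$, so $g(E)=\int_Eg$. The space $W^{1,2}_q$ consists of the functions~$\psi$ with $\psi,\p_t\psi,\nabla\psi,\nabla^2\psi\in L^q$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\Omega$, $p$, $s$, and~$\gamma$.

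\section{Preliminaries}\label{S:prelim}

\subsection{The capacitary inradius}
By maximal regularity~\cite[Ch.~IV]{LadSolUra}, $1+\p_t-\Delta$ is an isomorphism from $W^{1,2}_q(\R^{1+d})$ onto $L^q(\R^{1+d})$. Its inverse~$J$ is the convolution with the probability density $1_{t>0}\,\ex^{-t}(4\pi t)^{-\frac d2}\ex^{-|x|^2/(4t)}$. For measurable $E\subseteq Q_1$ we define
\[
\capa(E)\coloneqq\inf\bigl\{\norm{(1+\p_t-\Delta)\psi}{L^q}^q\bigm|\psi\in W^{1,2}_q(\R^{1+d}),\ \psi\ge1\mbox{ a.e.\ on }E\bigr\}.
\]
Null sets have zero capacity, and $\capa(E)\ge|E|$. We fix any threshold
\[
0<\gamma\le2^{-q-1}|B_{1/2}|.
\]

\begin{definition}\label{D:rho}
A cylinder $Q_r(t,x)\subseteq(0,+\infty)\times\Omega$ is \emph{negligible} if
\[
\capa\bigl(\{(\tau,x')\in Q_1\mid(t+r^2\tau,x+rx')\in\OO\}\bigr)<\gamma.
\]
We denote by $\rho_p(\OO)$ the supremum of the radii of the negligible cylinders, with $\sup\emptyset\coloneqq0$.
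\end{definition}

\subsection{Potentials and the heat kernel}
For a nonnegative measure~$\nu$ on~$\R^{1+d}$ and $\alpha\in\{1,2\}$, let
\[
I_\alpha\nu(z)\coloneqq\int_0^1\ell^{\alpha-n}\nu(Q_\ell(z))\,\frac{\ed\ell}\ell,\qquad[\nu]\coloneqq\sup_z\nu(Q_1(z)).
\]
The operator $I_\alpha$ is the convolution with the even integrable kernel $\frac1{n-\alpha}(\|z\|^{\alpha-n}-1)_+$. In particular
\begin{equation}\label{riesz}
\int_{Q_2(z)}\|z-z'\|^{\alpha-n}\,\ed\nu(z')\le C\bigl(I_\alpha\nu(z)+[\nu]\bigr).
\end{equation}

The Dirichlet heat kernel~$\Gamma$ of~$\Omega$ satisfies, for $j,k,l\in\{0,1\}$ and all $t>0$,
\begin{equation}\label{gauss}
|\p_t^j\nabla_x^k\nabla_{x'}^l\Gamma(t,x,x')|\le Ct^{-\frac{d+2j+k+l}2}\ex^{-\frac{|x-x'|^2}{Ct}}.
\end{equation}
For $t\le1$, $l=0$, and $2j+k\le2$, this is~\cite[Ch.~IV, Thm.~16.3]{LadSolUra}. Symmetry and the semigroup property give the mixed derivatives, and exponential decay gives the range $t\ge1$. We also use that any $x,x'\in\Omega$ are joined in~$\Omega$ by a curve of length at most $C|x-x'|$. Both facts hold in every dilate $r^{-1}\Omega$ with the same constants, and hence so does the next lemma.

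\begin{lemma}\label{L:heat}
For $g\ge0$, $\kappa\in(0,1]$, $\alpha\in\{1,2\}$, and $z=(t,x)\in(0,+\infty)\times\Omega$,
\[
\int_0^t\!\!\int_\Omega\ex^{-\frac\kappa2(t-\tau)}|\nabla_x^{2-\alpha}\Gamma(t-\tau,x,x')|\,g(\tau,x')\,\ed x'\ed\tau\le C\bigl(I_\alpha g(z)+\kappa^{-1}[g]\bigr).
\]
\end{lemma}

\begin{proof}
On $Q_1(z)$ the kernel is at most $C\|z-(\tau,x')\|^{\alpha-n}$, and we use~\eqref{riesz}. Outside $Q_1(z)$, for $k-1\le t-\tau<k$ with an integer $k\ge1$, it is at most $C\ex^{-\kappa k/2}k^{-d/2}\ex^{-|x-x'|^2/(Ck)}$. Summing over unit cubes, this time slab contributes at most $C\ex^{-\kappa k/2}[g]$. It remains to sum over~$k$.
\end{proof}

\subsection{Semiglobal stabilizability}

\begin{definition}\label{D:stab}
System~\eqref{sys} is \emph{semiglobally stabilizable from~$\omega$} if for all $R,\lambda>0$ there are measurable sets $\omega_1,\dots,\omega_M\subseteq\omega$, bounded linear functionals $L_1,\dots,L_M$ on~$L^1(\Omega)$, and $K\ge1$ with the following property. For $u=\sum_iL_i(y)1_{\omega_i}$, all $t_0\ge0$, and all $\norm{y_0}{L^\infty}\le R$, the solution is global and
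\[
\norm{y(t)}{L^\infty}\le K\ex^{-\lambda(t-t_0)}\norm{y_0}{L^\infty},\qquad t\ge t_0 .
\]
\end{definition}

\section{Assumptions and mathematical setting}\label{S:assump}

\subsection{Assumptions on the nonlinearity}\label{sS:nonl}
In precise terms, $\NN$ is of degree~$p$ if the next two assumptions hold, uniformly in~$(t,x)$.

\begin{assumption}\label{A:lip}
The function $\NN$ is measurable, and for every $B>0$ there is $L_B$ such that, for $|\eta|,|\eta'|\le B$ and $\xi,\xi'\in\R^d$,
\[
|\NN(t,x,\eta,\xi)-\NN(t,x,\eta',\xi')|\le L_B\bigl((1+|\xi|+|\xi'|)|\eta-\eta'|+|\xi-\xi'|\bigr).
\]
\end{assumption}

\begin{assumption}\label{A:growth}
There are $s\in[0,\frac{p-1}2)$ and $a_*,a_0,a_1,b_0,b_1\ge0$ such that
\[
|\NN(t,x,\eta,\xi)|\le a_*+(a_0+a_1|\eta|^{p-1})|\eta|+(b_0+b_1|\eta|^s)|\xi|.
\]
\end{assumption}

If $\NN$ is unforced we can take $a_*=0$, after enlarging $a_0$ and~$b_0$: use Assumption~\ref{A:lip} for $|\eta|\le1$, and $a_*\le a_*|\eta|$ otherwise. Both assumptions are preserved when bounded functions of $(t,x)$ are added to $\eta$, $\xi$, or~$\NN$.

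A \emph{solution} on $[t_0,T]$ is a function that satisfies the Duhamel formula and for which $y$ and $(t-t_0)^{\frac12}\nabla y$ are bounded. The usual contraction argument, based on~\eqref{gauss}, gives local existence and uniqueness, also with the linear feedbacks below. Solutions are global if $|\NN|\le C(1+|\eta|+|\xi|)$ on bounded time intervals. They are continuous for $t>t_0$, and they belong to $C([t_0,T],L^k(\Omega))$ and to $W^{1,2}_k((t_0+\e,T)\times\Omega)$ for all $1<k<+\infty$ and $\e>0$.

\medskip\noindent\textit{Examples.} With bounded measurable coefficients, the terms
\[
ay+b\cdot\nabla y+\textstyle\sum_j\bigl(\hat a_j|y|^{r_j-1}y+(\hat b_j\cdot\nabla y)|y|^{s_j-1}y\bigr),\qquad r_j>1,\quad s_j\ge1,
\]
considered in~\cite[Sect.~5]{Rod} are of degree~$p$ as soon as $p\ge r_j$ and $p>2s_j+1$ for all~$j$.

\subsection{Auxiliary estimates for the nonlinear terms}
The following estimates allow us to control the peaks of the solution. They are proven in Section~\ref{Apx:weights}.

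\begin{proposition}\label{P:weights}
Let $\mu\ge0$ be a locally bounded function on~$\R^{1+d}$ such that
\begin{equation}\label{testing}
[\mu]\le C_*\quad\mbox{and}\quad\int\bigl(I_2(\mu1_Q)\bigr)^p\le C_*\mu(Q)\quad\mbox{for all cylinders $Q$ of radius at most $2$}.
\end{equation}
Let $0\le s<\frac{p-1}2$ and define
\[
W_2\coloneqq1+I_2\mu,\qquad W_1\coloneqq1+|t|^{-\frac12}+I_1\mu,\qquad G\coloneqq\mu+W_2^p+W_2^sW_1 .
\]
Then $[G]\le C$ and $I_\alpha G\le CW_\alpha$ for $\alpha\in\{1,2\}$, where $C$ depends only on $d$, $p$, $s$, and~$C_*$.
\end{proposition}

\subsection{Choice of the actuators}
Every set of nonnegligible capacity contains an actuator to which Proposition~\ref{P:weights} applies. The constant does not depend on the measure of the set.

\begin{lemma}\label{L:select}
Let $E\subseteq Q_1$ satisfy $\capa(E)\ge\gamma$. Then there is $F\subseteq E$, with $|F|>0$, such that $\mu\coloneqq|F|^{-1}1_F$ satisfies
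\begin{equation}\label{test-one}
\int\bigl(I_2(\mu1_S)\bigr)^p\le C\mu(S)\quad\mbox{for every measurable set }S.
\end{equation}
If $E=(-1,1)\times E'$, then we can take $F=(-1,1)\times F'$.
\end{lemma}

\begin{proof}
\emph{Step 1. A density of bounded energy.} Let $\mathcal P$ be the convex set of bounded probability densities vanishing outside~$E$. It is nonempty, because $|E|>0$. We claim that $e\coloneqq\inf_{g\in\mathcal P}\norm{I_2g}{L^p}\le C$, and we may suppose $e>0$. Separating $I_2\mathcal P$ from the open ball of radius~$e$ in~$L^p$, we find $h$ with $\norm h{L^q}=1$ and $\int g\,I_2h\ge e$ for all $g\in\mathcal P$. Hence $I_2|h|\ge e$ a.e.\ on~$E$.

Let $\mathcal Mh$ be the centered maximal function of~$h$ over cylinders, so that $\norm{\mathcal Mh}{L^q}\le C$. For $z=(t,x)$ let
\[
A_\ell(z)\coloneqq\{(\tau,x')\mid\tfrac12\ell^2<t-\tau<\ell^2,\ |x-x'|<\ell\}.
\]
For $z'\in A_\ell(z)$ we have $Q_\ell(z)\subseteq Q_{2\ell}(z')$. Averaging in~$z'$ gives $\int_{Q_\ell(z)}|h|\le C\int_{A_\ell(z)}\mathcal Mh$. By Fubini's theorem,
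\[
I_2|h|(z)\le C\int_{0<t-\tau<1}\int_{|x-x'|^2<2(t-\tau)}(t-\tau)^{-\frac d2}\mathcal Mh(\tau,x')\,\ed x'\ed\tau\le CJ(\mathcal Mh)(z).
\]
Thus $Ce^{-1}J(\mathcal Mh)\ge1$ a.e.\ on~$E$. Therefore $\gamma\le\capa(E)\le Ce^{-q}$, which proves the claim.

\emph{Step 2. An indicator of bounded energy.} For $g\in\mathcal P$ let $g^\sharp$ be its $2$-periodic extension in time, and set
\[
\mathcal E(g)\coloneqq\int_{(-1,1)\times\R^d}(I_2g^\sharp)^p\le3^p\norm{I_2g}{L^p}^p .
\]
By Step~1 there is $g\in\mathcal P$ with $\mathcal E(g)\le C$. In the product case we replace $g$ by its average in time. This does not increase~$\mathcal E$, which is convex and invariant under periodic time translations.

Let $b\coloneqq\norm g{L^\infty}$. Since $g\le b1_E$, there are sets $F_j\subseteq E$ with $b|F_j\cap D|=\int_Dg$ for every dyadic cube~$D$ of side~$2^{-j}$. In the product case we do this in the space variable only. Then $b1_{F_j}\in\mathcal P$, and $b1_{F_j}\to g$ weakly-$*$ in~$L^\infty$. The potentials converge pointwise, are uniformly bounded, and vanish for $|x|\ge2$. Hence $\mathcal E(b1_{F_j})\to\mathcal E(g)$. We obtain a set $F_*\subseteq E$ such that $g_*\coloneqq|F_*|^{-1}1_{F_*}$ satisfies $\mathcal E(g_*)\le C$.

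\emph{Step 3. Removing the points of large potential.} Let $V\coloneqq I_2\bigl((I_2g_*^\sharp)^{p-1}\bigr)$. The operator $I_2$ is symmetric on periodic functions, so $\int Vg_*=\mathcal E(g_*)$. By Chebyshev's inequality, $F\coloneqq F_*\cap\{V\le2\mathcal E(g_*)\}$ has measure at least $\frac12|F_*|$. Hence $\mu\le2g_*^\sharp$, and
\[
\int\bigl(I_2(\mu1_S)\bigr)^p=\int_S\mu\,I_2\bigl((I_2(\mu1_S))^{p-1}\bigr)\le2^{p-1}\int_S\mu V\le2^p\mathcal E(g_*)\mu(S).
\]
In the product case $V$ does not depend on time, so $F$ is a product.
\end{proof}

\subsection{The feedback laws}\label{sS:feed}
Fix $r_0=r_0(\Omega)>0$ such that, for $r\le r_0$, every point of~$\Omega$ lies in a ball of radius~$r$ contained in~$\Omega$. Suppose that
\[
\rho_p(\OO)<r\le r_0 .
\]
Take a maximal family of disjoint balls $B_r(x_i)\subseteq\Omega$, $1\le i\le M$, and partition $\Omega$ into cells~$\Omega_i$ by assigning each point to a nearest center. Then
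\[
B_r(x_i)\subseteq\Omega_i\subseteq B_{3r}(x_i),\qquad M\le Cr^{-d}.
\]
No cylinder of radius~$r$ is negligible, so Lemma~\ref{L:select} applies, after rescaling, in each cylinder of radius~$r$ contained in $(0,+\infty)\times\Omega$. Let $\kappa\in(0,1]$ and $t_m\coloneqq t_0+4mr^2$.

\medskip\noindent\textit{Static feedback.} If the region is fixed, the product case of the lemma gives sets $\omega_i\subseteq\omega\cap B_r(x_i)$, independent of~$t_0$. We use~\eqref{feed-static}.

\medskip\noindent\textit{Sampled feedback.} For any region, the lemma gives sets $F_{i,m}\subseteq\OO\cap Q_r(t_m+2r^2,x_i)$, $m\ge1$. We take $u=0$ on $(t_0,t_1)$ and
\begin{equation}\label{feed-sampled}
u=-\frac\kappa{r^2}\sum_{i=1}^M\Bigl(\int_{t_{m-1}}^{t_m}\!\int_{\Omega_i}y\Bigr)\frac{1_{F_{i,m}}}{|F_{i,m}|}\quad\mbox{on}\quad(t_m,t_{m+1})\times\Omega,\qquad m\ge1 .
\end{equation}

\section{Stability of the closed-loop system}\label{S:stab}

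\begin{theorem}\label{T:stab}
There are $\kappa\in(0,1]$ and $c_0,C_0>0$, depending only on $\Omega$, $p$, $s$, and~$\gamma$, with the following property. Let Assumptions~\ref{A:lip} and~\ref{A:growth} hold, let $\rho_p(\OO)<r\le r_0$, and suppose that $R\coloneqq\norm{y_0}{L^\infty}+r^2a_*$ satisfies
\begin{equation}\label{suff}
r^2(a_0+a_1R^{p-1})+r(b_0+b_1R^s)\le c_0 .
\end{equation}
Consider~\eqref{sys} with the feedback~\eqref{feed-sampled} or, if the region is fixed, with~\eqref{feed-static}. Then the solution is global and
\begin{equation}\label{est}
|y(t,x)|\le C_0\Bigl(\ex^{-\frac{\kappa(t-t_0)}{2r^2}}\norm{y_0}{L^\infty}+r^2a_*\Bigr)W(t,x),\qquad t>t_0,\quad x\in\Omega.
\end{equation}
The weight $W\ge1$ depends only on $r$ and on the actuators, and the mean of~$W^p$ over any cylinder of radius~$r$ is at most~$C_0$. For~\eqref{feed-static}, $W$ is bounded and independent of time. For~\eqref{feed-sampled}, $W(t_m,\cdot)=1$ for all~$m$.
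\end{theorem}

\begin{proof}
\emph{Step 1. Rescaling and weights.} We pass to the function $y(t_0+r^2t,rx)$ on the domain $r^{-1}\Omega$. This multiplies $u,a_*,a_0,a_1$ by~$r^2$, and $b_0,b_1$ by~$r$. So we may assume $r=1$ and $t_0=0$, provided we use only the scale invariant properties of the domain stated in Section~\ref{S:prelim}. Define on~$\R^{1+d}$
\[
\mu(t,x)\coloneqq\sum_i\frac{1_{\omega_i}(x)}{|\omega_i|}\quad\mbox{for~\eqref{feed-static}},\qquad\mu\coloneqq\sum_{i,m}\frac{1_{F_{i,m}}}{|F_{i,m}|}\quad\mbox{for~\eqref{feed-sampled}}.
\]
Up to a factor~$2$ in the first case, $\mu$ is a sum of probability densities that satisfy~\eqref{test-one} and are supported in disjoint unit cylinders. A cylinder of radius~$2$ meets a bounded number of these. Hence \eqref{testing} holds with $C_*\le C$.

Let $W_1$, $W_2$, and $G$ be as in Proposition~\ref{P:weights}, and let $W\coloneqq W_2$. This function is continuous and bounded on bounded time intervals, and $[W^p]\le C$. In the static case it does not depend on time. In the sampled case $\mu$ vanishes for $|t-t_m|<1$, so $W(t_m,\cdot)=1$.

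\emph{Step 2. Truncation.} If $R=0$, then $y=0$. Otherwise we set
\[
\Phi(t)\coloneqq\ex^{-\frac\kappa2t}\norm{y_0}{L^\infty}+\kappa^{-1}a_*,
\]
and we note that
\begin{equation}\label{Phi}
0<\Phi\le\kappa^{-1}R,\qquad\Phi(\tau)\le\ex^{\frac\kappa2(t-\tau)}\Phi(t)\quad\mbox{for}\quad0\le\tau\le t .
\end{equation}
Let $B>0$, to be chosen below. In $\NN(t,x,\eta,\xi)$ we replace $\eta$ by its projection onto the interval $[-BW_2(t,x),BW_2(t,x)]$, and we call the result~$\widetilde\NN$. It satisfies Assumption~\ref{A:lip} and grows linearly on bounded time intervals. Thus the closed-loop system with~$\widetilde\NN$ has a global solution~$y$. For $T>0$, the number
\[
X\coloneqq\sup_{0<t\le T,\ x\in\Omega}\ \frac1{\Phi(t)}\max\Bigl\{\frac{|y(t,x)|}{W_2(t,x)},\frac{|\nabla y(t,x)|}{W_1(t,x)}\Bigr\}
\]
is finite. Let $\e\coloneqq a_0+a_1B^{p-1}+b_0+b_1B^s$. Since $W_2\ge1$, Assumption~\ref{A:growth} gives
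\begin{equation}\label{bound-N}
|\widetilde\NN(t,x,y,\nabla y)|\le a_*+\e X\Phi G\quad\mbox{on}\quad(0,T)\times\Omega.
\end{equation}
The integrals in the feedback laws are bounded by $CX\Phi(t)$. This follows from $[W_2]\le C$, together with~\eqref{Phi} in the sampled case and the time independence of~$W_2$ in the static case. Therefore
\begin{equation}\label{bound-u}
\kappa|y|+|u|\le C\kappa X\Phi G\quad\mbox{on}\quad(0,T)\times\Omega.
\end{equation}
Here and below, $C$ is independent of $\kappa$, $B$, and~$T$.

Adding $\kappa y$ to both sides of the equation, and denoting the heat semigroup by~$S$, we have
\begin{equation}\label{duhamel}
y(t)=\ex^{-\kappa t}S(t)y_0-\mathcal D\widetilde\NN(t)+\mathcal D(\kappa y+u)(t),\qquad\mathcal Dg(t)\coloneqq\int_0^t\ex^{-\kappa(t-\tau)}S(t-\tau)g(\tau)\,\ed\tau .
\end{equation}
Fix $(t,x)\in(0,T]\times\Omega$ and $\alpha\in\{1,2\}$. From \eqref{gauss}, \eqref{Phi}, \eqref{bound-N}, Lemma~\ref{L:heat}, and Proposition~\ref{P:weights} we obtain
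\begin{equation}\label{first-two}
|\nabla^{2-\alpha}\ex^{-\kappa t}S(t)y_0|+|\nabla^{2-\alpha}\mathcal D\widetilde\NN|\le C(1+\kappa^{-1}\e X)\Phi(t)W_\alpha(t,x).
\end{equation}

\emph{Step 3. The feedback is close to a distributed damping.} We claim that
\begin{equation}\label{cancel}
|\nabla^{2-\alpha}\mathcal D(\kappa y+u)|\le C\kappa^{\frac12}X\Phi(t)W_\alpha(t,x).
\end{equation}
Let $j=0$ in the static case and $j=1$ in the sampled case. We write $\kappa y+u=\sum_i\sum_{m\ge0}g_{i,m}$, with
\[
g_{i,m}\coloneqq\kappa y\,1_{(t_m,t_{m+1})\times\Omega_i}+u\,1_{(t_{m+j},t_{m+j+1})\times\Omega_i}.
\]
The function $g_{i,m}$ vanishes outside $Z_{i,m}\coloneqq(t_m,t_{m+2})\times\Omega_i$. By the definition of the feedback,
\begin{equation}\label{mean}
\int g_{i,m}=0 .
\end{equation}
Set $\sigma_m\coloneqq t-t_{m+2}$.

The sum of the terms with $\sigma_m<1$ vanishes before time $t-9$ and is bounded by $\kappa|y|+|u|$. On $(t-9,t)$ all exponential factors are comparable to~$1$, so we can use Lemma~\ref{L:heat} with $1$ in place of~$\kappa$. By~\eqref{bound-u}, these terms contribute at most $C\kappa X\Phi(t)W_\alpha(t,x)$.

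Now let $\sigma_m\ge1$. Two points of~$\Omega_i$ are joined in~$\Omega$ by a curve of length at most~$C$. By~\eqref{gauss}, the oscillation over~$Z_{i,m}$ of the kernel $(\tau,x')\mapsto\ex^{-\kappa(t-\tau)}\nabla_x^{2-\alpha}\Gamma(t-\tau,x,x')$ is therefore at most
\[
C(\sigma_m^{-\frac12}+\kappa)\,\ex^{-\kappa\sigma_m}\,\sigma_m^{-\frac d2}\ex^{-\frac{|x-x_i|^2}{C\sigma_m}} .
\]
By~\eqref{mean}, the contribution of~$g_{i,m}$ is at most this oscillation times $\norm{g_{i,m}}{L^1}$. From \eqref{bound-u}, $[G]\le C$, and~\eqref{Phi}, we have $\norm{g_{i,m}}{L^1}\le C\kappa X\ex^{\kappa\sigma_m/2}\Phi(t)$. The centers are $2$-separated, so $\sum_i\sigma_m^{-d/2}\ex^{-|x-x_i|^2/(C\sigma_m)}\le C$. The total contribution of these terms is thus at most
\[
C\kappa X\Phi(t)\sum_{\sigma_m\ge1}(\sigma_m^{-\frac12}+\kappa)\ex^{-\frac\kappa2\sigma_m}\le C\kappa^{\frac12}X\Phi(t),
\]
because the numbers $\sigma_m$ form an arithmetic progression of step~$4$. This proves~\eqref{cancel}.

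\emph{Step 4. Conclusion.} By \eqref{duhamel}, \eqref{first-two}, and~\eqref{cancel}, there is $C_1\ge1$ such that
\[
X\le C_1+C_1(\kappa^{\frac12}+\kappa^{-1}\e)X .
\]
We take $\kappa\coloneqq(4C_1)^{-2}$ and $B\coloneqq2C_1\kappa^{-1}R$. Since $s\le p-1$, condition~\eqref{suff} gives $\e\le(2C_1\kappa^{-1})^{p-1}c_0$. We choose $c_0$ so that $C_1\kappa^{-1}\e\le\frac14$. Then $X\le2C_1$ for every~$T$. In particular $|y|\le2C_1\Phi W_2\le BW_2$. The truncation is therefore inactive, so $y$ is the solution of the original closed-loop system, and \eqref{est} holds.
\end{proof}

\begin{remark}
For the static feedback with $a_*=0$, integration of~\eqref{est} gives
\[
\norm{y(t)}{L^p}\le C\ex^{-\kappa(t-t_0)/(2r^2)}\norm{y_0}{L^\infty}.
\]
This transient bound is independent of the number and of the volume of the actuators. In the $L^\infty$-norm our bound is $C_0\sup W$, which does depend on the actuators.
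\end{remark}

\section{Obstructions}\label{S:obst}

\subsection{A test function that vanishes on the control region}

\begin{lemma}\label{L:test}
Let $E\subseteq Q_1$ satisfy $\capa(E)<\gamma$. Then there is $\varphi\in W^{1,2}_q(Q_1)$, with $0\le\varphi\le1$, that vanishes a.e.\ on~$E$ and for $|x|\ge\frac34$, and satisfies
\[
\int_{B_1}\varphi(t,x)\,\ed x\ge\tfrac12|B_{1/2}|\quad\mbox{for }|t|\le1,\qquad|\p_t\varphi|+|\nabla^2\varphi|\le\varphi^{\frac1p}h,\qquad\norm h{L^q(Q_1)}\le C.
\]
\end{lemma}

\begin{proof}
There is $f$ with $\norm f{L^q}^q<\gamma$ and $Jf\ge1$ a.e.\ on~$E$. Let $\psi\coloneqq J|f|$. Then $\psi\ge0$, $\psi\ge1$ a.e.\ on~$E$, and $\norm\psi{W^{1,2}_q}\le C$. For every~$t$,
\[
\norm{\psi(t)}{L^q(\R^d)}\le\int_0^{+\infty}\ex^{-\tau}\norm{f(t-\tau)}{L^q(\R^d)}\,\ed\tau\le\norm f{L^q}.
\]
Hence $|\{\psi(t)>\frac12\}|\le2^q\gamma\le\frac12|B_{1/2}|$.

We recall Maz'ya's inequality for nonnegative functions (cf.~\cite[Sect.~3.3]{AdaHed}). On almost every line parallel to the $k$th axis, integration by parts gives
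\[
(q-1)\int\frac{|\p_k\psi|^{2q}}{(1+\psi)^q}\,\ed x_k=(2q-1)\int\frac{|\p_k\psi|^{2q-2}}{(1+\psi)^{q-1}}\,\p_k^2\psi\,\ed x_k .
\]
By H\"older's inequality, $(1+\psi)^{-1}|\nabla\psi|^2$ has $L^q$-norm at most $C\norm{\nabla^2\psi}{L^q}$.

Take smooth functions $\zeta$ and $H$ with values in $[0,1]$, such that $\zeta=1$ on $B_{1/2}$, $\zeta=0$ outside $B_{3/4}$, $H=1$ on $(-\infty,\frac12]$, and $H=0$ on $[1,+\infty)$. For $g\coloneqq\zeta H(\psi)$ we have
\[
|\p_tg|+|\nabla^2g|+|\nabla g|^2\le C\bigl(1+|\p_t\psi|+|\nabla^2\psi|+(1+\psi)^{-1}|\nabla\psi|^2\bigr).
\]
The function $\varphi\coloneqq g^{2q}$ has the required properties, because $g^{2q-2}=\varphi^{1/p}$.
\end{proof}

\begin{lemma}\label{L:dense}
A fixed region~$\omega$ satisfies $\rho_p(\omega)=0$ if, and only if, it is $p$-dense. If it is not $p$-dense, there is a nonzero compactly supported $\phi\in W^{2,q}(\Omega)$, vanishing a.e.\ on~$\omega$, with $0\le\phi\le1$ and $|\Delta\phi|\le\phi^{1/p}h$ for some $h\in L^q(\Omega)$.
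\end{lemma}

\begin{proof}
Suppose $\rho_p(\omega)>0$, and apply Lemma~\ref{L:test} in a negligible cylinder. Almost every time slice of~$\varphi$ gives, after rescaling, a function~$\phi$ as stated. In particular $\omega$ is not $p$-dense.

Conversely, let $v\in W^{2,q}(\Omega)\setminus\{0\}$ vanish a.e.\ on~$\omega$. Let $x_0$ be an $L^q$-Lebesgue point of $v$, $\nabla v$, and $\nabla^2v$, with $v(x_0)\ne0$. The functions $v_r(x)\coloneqq1-v(x_0+rx)/v(x_0)$ tend to zero in $W^{2,q}(B_2)$ as $r\to0$, and they equal~$1$ a.e.\ where $x_0+rx\in\omega$. We multiply them by a fixed function in $C_c^\infty(Q_2)$ that equals~$1$ on~$Q_1$. This shows that $Q_r(1,x_0)$ is negligible for small~$r$.
\end{proof}

\subsection{Blow up for every control}

\begin{proposition}\label{P:blow}
Let $\NN=-|y|^p$, and let $Q_r(t_0+r^2,x_0)$ be negligible. There are $C_2,C_3>0$, depending only on $d$ and~$p$, with the following property. If $y_0\ge R\ge C_2r^{-\theta}$ on $B_r(x_0)$, then for no control does the solution exist on $[t_0,t_0+C_3R^{1-p}]$.
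\end{proposition}

\begin{proof}
The equation and the statement are invariant under the parabolic rescaling in which $y$ is multiplied by~$r^\theta$. So we may assume that the cylinder is~$Q_1$ and that the initial time is~$-1$. Let $\varphi$ be given by Lemma~\ref{L:test} for $E=\OO\cap Q_1$, and let $Y(t)\coloneqq\int y(t)\varphi(t)\,\ed x$. Since $u\varphi=0$, the inequalities of Young and H\"older give
\[
\dot Y=\int y(\p_t\varphi+\Delta\varphi)+\int|y|^p\varphi\ge\tfrac12\int|y|^p\varphi-C\int h^q\ge c|Y|^p-C\int h^q ,
\]
for a.e.\ $t<1$ in the interval of existence. If $C_2$ is large, integration gives, with a new constant~$c$,
\[
Y(t)\ge Z(t)\coloneqq cR+c\int_{-1}^t|Y|^p .
\]
Then $\dot Z\ge cZ^p$ and $Z(-1)=cR$, so $Z$ cannot remain finite for a time $C_3R^{1-p}$. We enlarge $C_2$ so that this time is less than~$2$.
\end{proof}

\subsection{A bound that is independent of the control}

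\begin{proposition}\label{P:absorb}
Suppose that $\omega$ is not $p$-dense and that $\NN$ is absorbing. Let $\phi$ be as in Lemma~\ref{L:dense} and $\varsigma$ as in~\eqref{absorb}. Then there is $K=K(\NN,\phi)$ such that every controlled solution on $[0,T]$ satisfies
\begin{equation}\label{universal}
\int_\Omega(\varsigma y(T)+1)_+\phi\le\int_\Omega(\varsigma y_0+1)_+\phi+KT .
\end{equation}
\end{proposition}

\begin{proof}
Replacing $y$ by~$-y$ if necessary, we assume $\varsigma=1$. Let $w\coloneqq(y+1)_+$. By \eqref{absorb} and Assumption~\ref{A:growth}, there are $c',C'>0$ such that $\NN(t,x,y)\ge c'w^p-C'$ where $y>-1$. For a smooth convex function~$\beta$, using $u\phi=0$ and $\beta'(y)\Delta y\le\Delta\beta(y)$, we find
\[
\frac{\ed}{\ed t}\int\beta(y)\phi\le\int\beta(y)\Delta\phi-\int\beta'(y)\NN(t,x,y)\phi .
\]
We integrate in time. Then we let $\beta(\eta)\to(\eta+1)_+$ uniformly and $\beta'\to1_{(-1,+\infty)}$ pointwise, with $0\le\beta'\le1$. This gives
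\[
\int w(T)\phi-\int w(0)\phi\le\int_0^T\!\!\int_\Omega\bigl(w\phi^{\frac1p}h-c'w^p\phi+C'\phi\bigr).
\]
By Young's inequality, the right-hand side is at most~$KT$.
\end{proof}

\section{Proofs of the main results}\label{S:proofs}

\subsection{Proof of Theorem~\ref{T:char}}
Assume~(i). By Lemma~\ref{L:dense}, $\rho_p(\omega)=0$. Let $\NN$ be unforced, with $a_*=0$, and let $R,\lambda>0$. Choose $r\le r_0$ so small that \eqref{suff} holds for this~$R$ and $\kappa/(2r^2)\ge\lambda$. Theorem~\ref{T:stab} with the static feedback gives~(ii), with $K=C_0\sup W$.

Applying (ii) to $\NN=-|y|^p$ gives~(iii).

If (i) fails, Lemma~\ref{L:dense} gives a negligible cylinder. The region is fixed, so we can translate the cylinder to start at time~$0$. Proposition~\ref{P:blow}, with a large constant~$y_0$, shows that (iii) fails.\qed

\subsection{Proof of Theorem~\ref{T:radius}}
Let $\rho\coloneqq\rho_p(\OO)$. By Proposition~\ref{P:blow}, $R_p(\OO)\le C_2r^{-\theta}$ for the radius~$r$ of every negligible cylinder. This is the upper bound.

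If $\rho<r_0$, we apply Theorem~\ref{T:stab} with the sampled feedback, $a_1=1$, and $a_*=a_0=b_0=b_1=s=0$. It gives $R_p(\OO)\ge c_0^{1/(p-1)}r^{-\theta}$ for all $r\in(\rho,r_0]$, and we let $r\to\rho$.

If $\rho\ge r_0$, we take $u=0$. Let $-\Delta v=1$ in~$\Omega$ and $v=1$ on~$\p\Omega$. For $\e\coloneqq\norm v{L^\infty}^{-q}$, the function $\e v$ is a supersolution and $-\e$ is a subsolution. Hence $R_p(\OO)\ge\e\ge\e r_0^\theta\rho^{-\theta}$.\qed

\subsection{Proof of Theorem~\ref{T:contr}}
We use the following standard local result. For completeness it is proven in Section~\ref{Apx:local}.

\begin{lemma}\label{L:local}
Let $\NN$ be unforced and of degree~$p$, let $\omega$ have an interior point, and let $T>t_0$. If $\norm{y_0}{L^\infty}$ is small enough, there is a control in~$\omega$ for which $y(T)=0$.
\end{lemma}

(a) Let $y_1\in C_c^\infty(\Omega)$. The difference $y-y_1$ solves~\eqref{sys} with the nonlinearity
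\[
\NN(t,x,\eta+y_1,\xi+\nabla y_1)-\Delta y_1,
\]
which is of degree~$p$. We apply the sampled feedback to this system, with $r^2=\frac T{4m}$, so that $t_m=T$. Since $\rho_p(\omega)=0$, Theorem~\ref{T:stab} applies for all large~$m$. It gives
\[
\norm{y(T)-y_1}{L^\infty}\le C_0\bigl(\ex^{-2\kappa m}\norm{y_0-y_1}{L^\infty}+\tfrac T{4m}a_*\bigr),
\]
where $a_*$ is the constant of the new nonlinearity. The right-hand side tends to zero, which proves the density. For null controllability, we use this estimate on $[0,\frac T2]$ with $y_1=0$, and then Lemma~\ref{L:local} on $[\frac T2,T]$.

(b) The left-hand side of~\eqref{universal} is continuous with respect to $y(T)\in L^2(\Omega)$. So the constant function $\varsigma k$ is not in the closure of the reachable set if $k$ is large. Finally, if $y_0=-\varsigma$ and $y(T)=0$, then \eqref{universal} gives $KT\ge\int\phi>0$.\qed

\section{Examples of control regions}\label{S:examples}

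The quantity $R_p(\OO)$ does not involve~$\gamma$. When we apply Theorem~\ref{T:radius} we may therefore take $\gamma$ as small as is convenient.

\subsection{Low dimension or low degree}

\begin{proposition}\label{P:low}
Let $p(d-2)<d$. For measurable $\omega\subseteq\Omega$, let $\rho_0$ be the supremum of the radii of the balls $B\subseteq\Omega$ with $|B\cap\omega|=0$. Then $R_p(\omega)$ is comparable to $\rho_0^{-\theta}$, with constants depending only on $\Omega$ and~$p$. Moreover, $\omega$ is $p$-dense if, and only if, $\rho_0=0$.
\end{proposition}

\begin{proof}
We have $2q>d$, so $W^{2,q}(\R^d)$ embeds into~$L^\infty$. Hence $\capa((-1,1)\times E')\ge c(d,p)$ whenever $|E'|>0$. For $\gamma\le c(d,p)$ this gives $\rho_p(\omega)=\rho_0$. Now use Theorem~\ref{T:radius} and Lemma~\ref{L:dense}.
\end{proof}

\begin{remark}\label{R:earlier}
Let $d=2$, and let $\omega$ be a union of discs centered at a dense sequence in~$\Omega$. By Proposition~\ref{P:low}, $\omega$ is $p$-dense for every~$p$. Points have zero $H^1$-capacity. So, if the radii are small enough, some $v\in H_0^1(\Omega)\setminus\{0\}$ vanishes on~$\omega$.

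This function is orthogonal to all actuators supported in~$\omega$. The Poincar\'e-like constants of~\cite{KunRodWal} are therefore bounded by its Rayleigh quotient. Next, let $P$ be the oblique projection onto the span of such actuators along~$E^\perp$, where $E$ is spanned by eigenfunctions, as in~\cite{Rod}. Then
\[
\norm v{L^2}^2=(v,v-Pv)_{L^2}\le(1+\norm P{\mathcal L(L^2)})\norm v{L^2}\operatorname{dist}_{L^2}(v,E).
\]
Thus the norm of~$P$ diverges as $E$ exhausts the eigenfunctions.
\end{remark}

\subsection{Each high degree has its own class of regions}

\begin{proposition}
Let $d\ge3$, $\frac d{d-2}<p_0<+\infty$, and $\e>0$. There is a dense open set $\omega\subseteq\Omega$, with $|\omega|<\e$, that is $p$-dense if, and only if, $p<p_0$.
\end{proposition}

\begin{proof}
Let $q_0$ be the conjugate exponent of~$p_0$, and let $\sigma_*\coloneqq d-2q_0>0$. Take $0<\sigma_j<\sigma_*$ with $\sigma_j\to\sigma_*$, and small numbers $h_j\to0$. Set
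\[
\delta_j\coloneqq h_j^{d/\sigma_j},\qquad\omega^j\coloneqq\Omega\cap\textstyle\bigcup_{x\in h_j\Z^d}B_{\delta_j}(x),\qquad\omega\coloneqq\bigcup_j\omega^j .
\]
A sum of rescaled bump functions with disjoint supports gives $\psi_j\ge1_{\omega^j}$ with
\[
\norm{\psi_j}{W^{2,q_0}(\R^d)}^{q_0}\le Ch_j^{-d}\delta_j^{d-2q_0}=C\delta_j^{\sigma_*-\sigma_j}.
\]
By the choice of the~$h_j$, the function $\sum_j\psi_j\ge1_\omega$ can be made arbitrarily small in $W^{2,q_0}$. Then $|\omega|<\e$, and a cylinder chosen in advance is negligible for the exponent~$p_0$. So $\omega$ is not $p_0$-dense. It is not $p$-dense for $p>p_0$ either, since then $W^{2,q_0}(\Omega)\subseteq W^{2,q}(\Omega)$.

Let $p<p_0$, and fix $\sigma>0$ with $d-2q<\sigma<\sigma_*$. Let $g_j\coloneqq h_j^d|B_{\delta_j}|^{-1}1_{\omega^j}$. Considering separately $\ell\le\delta_j$, $\delta_j<\ell\le h_j$, and $h_j<\ell\le1$, we find $g_j(B_\ell(x))\le C\ell^{\sigma_j}\le C\ell^\sigma$ for large~$j$. The sequence $g_j$ is bounded in~$L^1$, so interpolation gives
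\[
\ell^{2-d}\norm{1_{B_\ell}*g_j}{L^p}\le C\ell^{2-d+\frac dp+\frac\sigma q}=C\ell^{2-\frac{d-\sigma}q}.
\]
This is summable over dyadic $\ell\le1$. The kernel of $(1-\Delta)^{-1}$ is $O(|x|^{2-d})$ and decays exponentially, so $g_j$ is bounded in $W^{-2,p}(\R^d)$. It converges to~$1_\Omega$ in distributions, and hence weakly in that space. If $v\in W^{2,q}(\Omega)$ vanishes on~$\omega$, then $\int\zeta v=\lim_j\int\zeta vg_j=0$ for every $\zeta\in C_c^\infty(\Omega)$. Thus $v=0$.
\end{proof}

For instance, in dimension three there is a dense open set from which $\dot y-\Delta y+y^3=u$ is globally null controllable in every positive time, while $\dot y-\Delta y+y^5=u$ is not.

\subsection{A moving region}
Let $\delta>0$, and let $\chi\colon\R\to\R^d$ be a Lipschitz $1$-periodic curve that passes within distance $\frac\delta2$ of every point of~$\Omega$. Suppose that $\Omega$ is not contained in the closure of $B_\delta(\chi(0))$. For a speed $v\ge1$ let
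\[
\OO_v\coloneqq\{(t,x)\in(0,+\infty)\times\Omega\mid|x-\chi(vt)|<\delta\}.
\]
Each point of~$\Omega$ is covered during a fixed fraction of every period. So $\OO_v$ occupies a fixed fraction of every cylinder of radius at least $v^{-1/2}$ contained in $(0,+\infty)\times\Omega$. Since $\capa(E)\ge|E|$, we get $\rho_p(\OO_v)\le v^{-1/2}$ for small~$\gamma$. On the other hand, a fixed ball remains uncovered during a time of order~$v^{-1}$, which gives a lower bound of the same order. By Theorem~\ref{T:radius}, $R_p(\OO_v)$ is comparable to $v^{1/(p-1)}$, with constants depending on $\Omega$, $p$, $\chi$, and~$\delta$. For the stabilization of linear equations by a moving actuator, see~\cite{AzmKunRod}.

\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Proposition~\ref{P:weights}}\label{Apx:weights}
The term $\mu$ in~$G$ satisfies the estimates by definition. Fix $z=(t,x)$, and set $\Lambda(\ell)\coloneqq\ell^{-d}\mu(Q_\ell(z))$. Note that $p\theta=\theta+2$.

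\emph{Step 1. Growth of $\mu$.} Let $Q=Q_\ell(z)$ with $\ell\le\frac14$. For $z'\in Q$ and $\sigma\in[2\ell,4\ell]$ we have $Q\subseteq Q_\sigma(z')$. Hence $I_2(\mu1_Q)\ge c\Lambda(\ell)$ on~$Q$, and \eqref{testing} gives $\ell^{d+2}\Lambda(\ell)^p\le C\ell^d\Lambda(\ell)$. Using $[\mu]\le C_*$ for the larger radii, we obtain
\begin{equation}\label{morrey}
\Lambda(\ell)\le C\ell^{-\theta},\qquad0<\ell\le2 .
\end{equation}

\emph{Step 2. The reaction term.} Let $\ell\le1$ and $z'\in Q_\ell(z)$. Splitting the integral that defines $I_2\mu(z')$ at radius~$\ell$, we find
\[
I_2\mu(z')\le I_2(\mu1_{Q_{2\ell}(z)})(z')+C\int_\ell^2\Lambda(\sigma)\,\frac{\ed\sigma}\sigma .
\]
By~\eqref{testing},
\begin{equation}\label{Wp}
\int_{Q_\ell(z)}W_2^p\le C\ell^n+C\mu(Q_{2\ell}(z))+C\ell^n\Bigl(\int_\ell^2\Lambda(\sigma)\,\frac{\ed\sigma}\sigma\Bigr)^p .
\end{equation}
Together with~\eqref{morrey}, this gives
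\begin{equation}\label{Wp-morrey}
\int_{Q_\ell(z)}W_2^p\le C\ell^{n-p\theta},\qquad0<\ell\le1 .
\end{equation}
In particular $[W_2^p]\le C$. By Hardy's inequality, and since $\Lambda(\sigma)^{p-1}\le C\sigma^{-2}$,
\[
\int_0^1\ell^\alpha\Bigl(\int_\ell^2\Lambda\,\frac{\ed\sigma}\sigma\Bigr)^p\frac{\ed\ell}\ell\le C\int_0^2\sigma^\alpha\Lambda^p\,\frac{\ed\sigma}\sigma\le C\int_0^2\sigma^{\alpha-2}\Lambda\,\frac{\ed\sigma}\sigma\le C(1+I_\alpha\mu(z)).
\]
Multiplying \eqref{Wp} by $\ell^{\alpha-n-1}$ and integrating over $(0,1)$, we conclude that $I_\alpha(W_2^p)(z)\le CW_\alpha(z)$.

\emph{Step 3. The convection term.} We have $s\theta<1$. Let $\beta\coloneqq\frac12(1-s\theta)\in(0,\frac12]$. Estimate~\eqref{Wp-morrey} holds at every center, so by H\"older's inequality the integral of~$W_2^s$ over any cylinder of radius $\ell\le1$ is at most $C\ell^{n-s\theta}$.

Let $\nu_0$ be the $d$-dimensional Lebesgue measure on the hyperplane $\{0\}\times\R^d$, and let $\nu\coloneqq(1+\mu)\,\ed z+\nu_0$. Since $I_1\nu_0=|B_1|(|t|^{-1/2}-1)_+$, we have $W_1\le CI_1\nu$. Also $[\nu]\le C$.

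Write $D\coloneqq\|z-z'\|$. For $\sigma,\ell\le1$, the integral of~$W_2^s$ over $Q_\sigma(z')\cap Q_\ell(z)$ is at most $C\min\{\sigma,\ell\}^{n-s\theta}$, and it vanishes unless $D<\sigma+\ell$. Integrating in~$\sigma$, separately for $D\le2\ell$ and $D>2\ell$, we get
\[
I_1(W_2^s1_{Q_\ell(z)})(z')\le C\ell^{n-s\theta}\max\{\ell,D\}^{1-n}\,1_{D<2}.
\]
By the symmetry of~$I_1$,
\[
\int_{Q_\ell(z)}W_2^sW_1\le C\int_{Q_2(z)}\ell^{n-s\theta}\max\{\ell,D\}^{1-n}\,\ed\nu(z').
\]
For $\ell=1$ this gives $[W_2^sW_1]\le C$. Next, since $\alpha>s\theta$ and $\alpha+\beta<n$, for $D<2$ we have
\[
\int_0^1\ell^{\alpha-s\theta}\max\{\ell,D\}^{1-n}\,\frac{\ed\ell}\ell\le CD^{\alpha+2\beta-n}+\int_D^{+\infty}\ell^{\alpha+\beta-n}\,\frac{\ed\ell}\ell\le CD^{\alpha+\beta-n}.
\]
Therefore
\[
I_\alpha(W_2^sW_1)(z)\le C\int_{Q_2(z)}\|z-z'\|^{\alpha+\beta-n}\,\ed\nu(z').
\]
By~\eqref{riesz}, the part $(1+\mu)\,\ed z$ of~$\nu$ contributes at most $C(1+I_\alpha\mu(z))$. The part $\nu_0$ contributes at most $C|t|^{\frac{\alpha-2}2}\int_{B_2}|x'|^{\beta-d}\,\ed x'$. Both are bounded by $CW_\alpha(z)$.\qed

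\subsection{Proof of Lemma~\ref{L:local}}\label{Apx:local}
Here the constants may depend on $\NN$, $\omega$, and~$T$, and we may take $t_0=0$. We use the following linear result~\cite[Thm.~3.1]{DouFerGonZua}. Let $\omega_0\subseteq\Omega$ be nonempty and open, and let $a$ and $b$ be bounded on $(0,T)\times\Omega$. Then the Dirichlet problem for
\begin{equation}\label{linear}
\dot y-\Delta y+ay+b\cdot\nabla y=u,\qquad y(0)=y_0,
\end{equation}
has a control supported in~$\omega_0$ such that $y(T)=0$ and $\norm u{L^\infty}\le K\norm{y_0}{L^2}$. The constant~$K$ depends on $a$ and $b$ only through an upper bound for their $L^\infty$-norms.

Let $\omega_0$ be the interior of~$\omega$. Let $\NN_0$ be obtained from~$\NN$ by projecting $\eta$ onto $[-1,1]$, so that $|\NN_0|\le C|(\eta,\xi)|$. For $\delta>0$ and $v\in\mathcal Y\coloneqq L^2((0,T),H_0^1(\Omega))$, the coefficients
\[
(a,b)\coloneqq\frac{\NN_0(t,x,v,\nabla v)}{\delta+v^2+|\nabla v|^2}\,(v,\nabla v)
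\]
are bounded independently of $\delta$ and~$v$. Let $\mathcal K(v)$ be the set of the solutions of~\eqref{linear} with $y(T)=0$ that are produced by controls in~$\omega_0$ with $\norm u{L^\infty}\le K\norm{y_0}{L^2}$. It is nonempty and convex.

For all these solutions, $y-S(\cdot)y_0$ is bounded in $W^{1,2}_2$. So they lie in one compact convex subset of~$\mathcal Y$. The graph of~$\mathcal K$ is closed, because along subsequences the coefficients converge a.e.\ and the controls converge weakly-$*$. Kakutani's theorem gives a fixed point~$y_\delta$. By the maximum principle $|y_\delta|\le C\norm{y_0}{L^\infty}$, and by construction
\[
|ay_\delta+b\cdot\nabla y_\delta-\NN_0(t,x,y_\delta,\nabla y_\delta)|\le C\delta^{\frac12}.
\]
Letting $\delta\to0$ along a subsequence, we obtain a bounded control and a weak solution~$y$ for~$\NN_0$, with $y(T)=0$. It solves an equation~\eqref{linear} with bounded coefficients, so by uniqueness it is a solution in the sense of Section~\ref{sS:nonl}. If $C\norm{y_0}{L^\infty}\le1$, then $\NN_0=\NN$ along~$y$.\qed

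\end{document}
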